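# When does the virtual adversarial direction find the decision boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

The virtual adversarial direction of a datum is the perturbation of radius $c$ that maximizes the Kullback–Leibler (KL) divergence between the predictions before and after perturbation. The *GAB* method of Kim [2019] follows this direction to generate samples near the decision boundary, but its justification covers only two classes and small $c$. We ask when this works for $K$ classes, and how far it overshoots the true distance $\rho$ to the boundary.

For linear softmax classifiers and any norm, there are two sharp thresholds. First, the direction always leads to the boundary if the largest class probability $\pi$ exceeds $1/2$, and otherwise it can point away at every radius. For $\pi>1/2$ we find the exact worst-case constant $\Lambda(\pi,K)$ such that $c>\Lambda\rho$ forces a change of label. Second, the direction meets the boundary within distance $\max\{c,20\Lambda\rho\}$ if $c\ge\rho$, while the overshoot is unbounded if $c<\rho$. We extend the label-change guarantee to deep networks with an explicit nonlinearity term. We also prove that no $f$-divergence improves the threshold $1/2$, and that the usual alternatives to KL do not attain it.

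**Keywords:** Semi-supervised learning, Virtual adversarial training, Decision boundary, *GAB*, *TRADES*, $f$-divergence

## 1 Introduction

Deep classifiers are often trained with few labeled and many unlabeled data. Under the *cluster assumption*, unlabeled data help by showing where the decision boundary should not lie. Using them in this way requires locating the current boundary without labels.

A common tool is the perturbation that changes the predicted distribution most in KL divergence. It underlies *VAT* [Miyato et al., 2017] and the inner maximization of *TRADES* [Zhang et al., 2019]. Kim [2019] used it to generate artificial data near the boundary. He noticed that the quadratic approximation of KL cannot distinguish a direction from its opposite. For binary logistic regression, he proved that the cubic term selects the side facing the boundary.

However, the method is applied with ten or a hundred classes. In that setting the divergence can grow while the predicted class becomes more likely, and the nearest part of the boundary may belong to a class of negligible probability. To our knowledge, no guarantee is known for this setting, even for linear classifiers.

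In this paper, we give such guarantees and show that they are sharp. The main tool is Kim's comparison of a perturbation with its opposite, used as an exact inequality without Taylor expansion.

Section 2 reviews earlier work. Section 3 states the results for the KL divergence, and Section 4 treats other divergences. Section 5 concludes, and the proofs are in Appendix A.

## 2 Review of existing results on adversarial directions

### 2.1 *VAT* [Miyato et al., 2017] and *TRADES* [Zhang et al., 2019]

An *adversarial direction* of radius $c$ at $\mathbf x$ is any

$$
\mathbf r_{\rm advr}\in\operatorname*{argmax}_{\|\mathbf r\|\le c}D_{\rm KL}\big(p(\cdot|\mathbf x)\,\|\,p(\cdot|\mathbf x+\mathbf r)\big). \tag{2.1}
$$

*VAT* approximates it by a dominant eigenvector of the Hessian at $\mathbf r=0$, and Zhao et al. [2019] use this eigenvector as an attack. *TRADES* uses (2.1) as the multiclass version of a surrogate analyzed for two classes.

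### 2.2 *GAB* [Kim, 2019]

*GAB* generates the sample $\mathbf x+C\,\mathbf r_{\rm advr}/\|\mathbf r_{\rm advr}\|$, where $C$ is a second tuning parameter. It chooses the sign of the eigenvector by comparing the two divergences. Proposition 2.4.1 of Kim [2019], which also appears in Kim et al. [2019], shows that the direction faces the boundary for binary linear classifiers and sufficiently small $c$. The extension there to binary ReLU networks assumes that the gradient ray reaches the boundary.

### 2.3 *MultiTargeted* [Gowal et al., 2019] and *BETA* [Robey et al., 2024]

For a linear classifier, the nearest boundary point can be found by treating the $K-1$ competing classes separately [Moosavi-Dezfooli et al., 2016]. Gowal et al. [2019] show that gradient ascent on a single surrogate can miss a label change that such a search finds. Robey et al. [2024] give a three-class linear example in which even the exact maximizer of cross-entropy misses one. These results show that a single maximization can fail. We determine how large the failure can be for (2.1).

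## 3 Main results

### 3.1 Motivation

Fix any norm on $\mathbb R^d$, $d\ge2$. Let $p(\cdot|\mathbf x)$ be the softmax of continuous logits $g(\mathbf x)\in\mathbb R^K$. The classifier is *linear* if $g$ is affine. Fix $\mathbf x$, write $p_k=p(k|\mathbf x)$, and suppose that class 1 is the unique most probable class. We call $\pi=p_1$ the *confidence* and set

$$
\delta=2\pi-1,\qquad m=\log\frac{\pi}{1-\pi},\qquad m_k=\log\frac{\pi}{p_k}\ge m\quad(k\ge2).
$$

Let $u_k(\mathbf r)=(g_k-g_1)(\mathbf x+\mathbf r)-(g_k-g_1)(\mathbf x)$, so that $u_1=0$. The divergence in (2.1) equals $\Gamma(u(\mathbf r))$, where

$$
\Gamma(u)=\log\sum_kp_ke^{u_k}-\sum_kp_ku_k .
$$

We use the following terms.

- A perturbation $\mathbf r$ *keeps the label* if $u_k(\mathbf r)\le m_k$ for all $k\ge2$. Otherwise it *changes the label*.
- The *margin* $\rho$ is the distance from $\mathbf x$ to the set $\{\max_{k\ge2}g_k\ge g_1\}$. We assume $\rho<\infty$.
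- The *hitting distance* $T(\mathbf r)\in[\rho,\infty]$ is the distance to that set along the ray from $\mathbf x$ in the direction $\mathbf r$. It is the value of $C$ that puts the *GAB* sample on the boundary.
- A perturbation $\mathbf r$ *passes the sign test* if $\Gamma(u(\mathbf r))\ge\Gamma(u(-\mathbf r))$.

Every adversarial direction passes the sign test, as does the sign-corrected eigenvector of *GAB*.

The cross-entropy against the predicted label is at most $\log K$ when the label is kept, so a large value proves a label change. The KL divergence has no such property: $\Gamma(0,-t,\dots,-t)\to\infty$ as $t\to\infty$, although class 1 only becomes more likely. We show that the sign test removes this obstruction exactly when $\pi>1/2$.

### 3.2 Theoretical analysis

**Theorem 3.1.** *Consider linear classifiers.*

*(a) If $\pi>1/2$, then every $\mathbf r$ that passes the sign test and has $u(\mathbf r)\ne0$ satisfies $T(\mathbf r)<\infty$. This includes every adversarial direction of every radius.*

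*(b) For $K\ge3$ and $1/K<\pi<1/2$, there is a classifier for which every adversarial direction of every radius has $T=\infty$. For $\pi=1/2$, there is one for which this holds for some adversarial direction of each radius.*

The failure in (b) also occurs for the eigenvector approximation in the most symmetric model. Take $g(\mathbf x)=\mathbf x$ in Euclidean $\mathbb R^K$ and $p=(\pi,p_0,\dots,p_0)$. The Hessian $\operatorname{diag}(p)-pp^\top$ has eigenvalues $0$, $p_0$ and $K\pi p_0$. The last is simple and dominant, with eigenvector $\mathbf e_1-\mathbf 1/K$. By the computation in Appendix A.2, the sign test picks the side that raises class 1 whenever $\pi<1/2$.

Next, let $\Lambda(\pi,K)$ be the supremum of $c/\rho$ over all linear $K$-class classifiers, data of confidence $\pi$, and radii $c$ at which some adversarial direction keeps the label. By Theorem 3.1(b), it is infinite for $1/K<\pi\le1/2$. Define

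$$
\varphi(t)=\log\big(\pi+(1-\pi)e^t\big)-(1-\pi)t,
$$
$$
\Psi(t)=\log\big((K-1)\pi+(1-\pi)e^t\big)-(1-\pi)t .
$$

**Theorem 3.2.** *Let $K\ge3$ and $\pi>1/2$. The equations*

$$
\varphi(t_1)=\Psi(m),\qquad \varphi(t_2)=\Psi(-t_2)
$$

*have unique positive solutions, and for every norm*

$$
\Lambda(\pi,K)=\frac{\max\{t_1,t_2\}}{m}.
$$

*In particular,*

$$
\frac{\log\big(1+(K-2)e^m\big)}{\delta m}\ \le\ \Lambda(\pi,K)\ \le\ \frac{m+\log(K-1)}{\delta m}=:\Lambda^+(\pi,K). \tag{3.1}
$$

*Moreover, let $0<\gamma\le1$. If $\mathbf r$ passes the sign test and attains at least a fraction $\gamma$ of the maximum in (2.1), then it changes the label whenever $c>\Lambda\rho/\gamma$.*

Thus $\Lambda$ grows logarithmically in $K$, tends to $1$ as $\pi\to1$, and diverges like $(2\pi-1)^{-2}$ as $\pi\downarrow1/2$. For ten classes, (3.1) gives the following ranges.

| $\pi$ | $0.6$ | $0.9$ | $0.99$ |
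|---|---|---|---|
| $\Lambda(\pi,10)$ | $31.6$ to $32.2$ | $2.44$ to $2.50$ | $1.48$ to $1.51$ |

### 3.3 Generation of artificial samples

*GAB* may travel beyond the radius at which it computed the direction. The next theorem says when such extrapolation is reliable.

**Theorem 3.3.** *Consider linear classifiers with $K\ge3$ and $\pi>1/2$.*

*(a) If $c\ge\rho$, every adversarial direction satisfies*
$$
T(\mathbf r_{\rm advr})\le\max\{c,\ 20\,\Lambda(\pi,K)\,\rho\}.
$$

*(b) For every $0<\lambda<1$ and $M<\infty$, there is a classifier for which every adversarial direction of radius $c=\lambda\rho$ has $T>M\rho$.*

The examples in the proof of Theorem 3.2 have $T>c$ with $c/\rho$ arbitrarily close to $\Lambda$. Hence (a) is optimal up to the factor 20, uniformly in $\pi$ and $K$.

For a binary linear classifier, the adversarial direction does not depend on $c$. Part (b) shows that with three classes, a small $c$ cannot be compensated by a fixed multiple of the margin. This is consistent with the experiments of Kim [2019], which favored $c$ close to $C$.

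**Remark 3.4.** The bound $\Lambda^+=(1+\log(K-1)/m)\coth(m/2)$ decreases in $\pi$. Therefore, among data of confidence at least $\pi_0>1/2$,

$$
\{\rho<c/\Lambda^+(\pi_0,K)\}\subset\{\mathbf r_{\rm advr}\text{ changes the label}\}\subset\{\rho\le c\}.
$$

So label changes measure the overlap between the data and a neighborhood of the boundary, which is the quantity *GAB* aims to penalize.

Low confidence can be repaired by temperature sharpening, a device familiar from Berthelot et al. [2019]. Multiplying all logits in (2.1) by $\beta$ leaves the boundary unchanged. It gives $m\ge\beta\Delta-\log(K-1)$, where $\Delta$ is the original gap between the two largest logits. Hence $\Lambda^+\to1$ as $\beta\to\infty$.

### 3.4 Extension to general classifiers

Write $\operatorname{osc}(v)=\max_kv_k-\min_kv_k$. In the spirit of Qin et al. [2019], we measure nonlinearity by

$$
\eta=\sup_{\|\mathbf r\|\le c,\ 0<|s|\le1}\operatorname{osc}\big(u(s\mathbf r)/s-u(\mathbf r)\big).
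$$

**Theorem 3.5.** *For any continuous classifier with $\pi>1/2$, every adversarial direction changes the label if*

$$
\frac c\rho>\frac{m+\log K+\eta}{\delta m}.
$$

For a ReLU network, let $\omega$ be the largest dual-norm difference between the gradients of some $g_j-g_k$ on two linear regions that meet the ball. Both $u(s\mathbf r)/s$ and $u(\mathbf r)$ are averages of derivatives in the direction $\mathbf r$, so $\eta\le c\omega$. Hence, if $\rho\omega\le\delta m/2$, the label changes once $c/\rho>2(m+\log K)/(\delta m)$. The ball may meet any number of linear regions, and we do not assume that a gradient ray reaches the boundary.

## 4 Choice of divergence

For a convex $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(p,q)=\sum_kp_kf(q_k/p_k)$. The divergence in (2.1) corresponds to $f(y)=-\log y$. Define $\Lambda_f$ as $\Lambda$, with $D_f$ in place of $D_{\rm KL}$.

**Theorem 4.1.** *(a) For every $f$, every $\pi<1/2$ and every $K>1/\pi$, at least one of $\Lambda_f(\pi,K)$ and $\Lambda_f(1-\pi,K)$ is infinite. Thus no $f$-divergence has a confidence threshold below $1/2$ that is valid for all $K$.*

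*(b) Suppose that $f$ is not affine and that $yf(y)\to0$ as $y\downarrow0$. Then $\Lambda_f(\pi,K)<\infty$ for all $\pi>1/2$ and all $K$ if and only if*

$$
\lim_{y\to\infty}\frac{f(y)}y<\infty,\qquad f(0+)=\infty,\qquad \lim_{y\downarrow0}\frac{f(y/2)}{f(y)}=1. \tag{4.1}
$$

The proof gives more for the common choices.

- For the reverse KL divergence, and for the symmetrized KL divergence used by Jiang et al. [2020], $\Lambda_f=\infty$ for every $\pi>1/2$ and $K\ge3$.
- For the Jensen–Shannon, Hellinger and total variation divergences, and any $\pi>1/2$, $\Lambda_f=\infty$ once $K$ is large enough.

## 5 Conclusions

For linear classifiers, the adversarial direction finds the decision boundary with bounded overshoot when the predicted class holds a majority of the probability and the radius is at least the margin. Neither condition can be relaxed, and another $f$-divergence cannot relax the first.

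These are worst-case statements. The classifiers that approach $\Lambda$ contain classes with small probabilities and large weights, so trained models may behave better. For deep networks, the guarantee is informative only when $\eta$ is controlled. Whether the *VAT* penalty itself provides this control remains open.

## Appendix A

### A.1 Preliminary lemmas

We regard vectors indexed by classes as random variables. Let $\mathbb E$ be expectation under $p$, and let $\mathbb E'$ be expectation under $p$ conditioned on $k\ge2$. Put $\lambda=c/\rho$, $a=e^m=\pi/(1-\pi)$ and $y^\pm=\max\{\pm y,0\}$.

The function $\varphi(t)=\Gamma(0,t,\dots,t)$ is strictly convex, with minimum $\varphi(0)=0$. It is the KL divergence between the two-point laws with log-odds $m$ and $m-t$. Jensen's inequality gives

$$
\Gamma(-u)\ge\varphi(-\mathbb E'u). \tag{A.1}
$$

In the three lemmas, $\pi>1/2$ and the classifier is linear.

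**Lemma A.1.** *If $\lambda\ge1$, some perturbation of norm $c$ gives probabilities $q$ with $q_1/(1-q_1)\le e^{m-\lambda m}$. Consequently, the maximum in (2.1) is at least $\varphi(\lambda m)$.*

**Proof.** There are $k\ge2$ and $\mathbf r_0$ with $\|\mathbf r_0\|=\rho$ and $u_k(\mathbf r_0)=m_k$. At $\lambda\mathbf r_0$,

$$
\frac{q_1}{1-q_1}\le\frac{q_1}{q_k}=e^{-(\lambda-1)m_k}\le e^{-(\lambda-1)m}.
$$

Merging classes $2,\dots,K$ does not increase the KL divergence, and $\varphi$ increases on $[0,\infty)$. This gives the second claim. $\square$

**Lemma A.2.** *For $t>0$, we have $\varphi(t)>\varphi(-t)$. For $K\ge3$, the roots $t_1,t_2$ exist and are unique, and $\varphi(t)-\Psi(-t)$ has the sign of $t-t_2$ for $t\ge0$. Moreover,*

$$
m<t_1\le m+\frac{\log(K-1)}\delta,\qquad 1+(K-2)a\le e^{\delta t_2}\le(K-1)a .
$$

**Proof.** Define

$$
R(t)=\pi e^{-2(1-\pi)t}-(1-\pi)e^{-t},\qquad J(t)=(1-\pi)e^{\delta t}+R(t).
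$$

Exponentiating shows that $\varphi(t)-\varphi(-t)$ has the sign of $J(t)-\pi$, and that $\varphi(t)-\Psi(-t)$ has the sign of $J(t)-(K-1)\pi$. For $t>0$, the weighted AM–GM inequality with weights $\delta/(2\pi)$ and $1/(2\pi)$ gives

$$
J'(t)=(1-\pi)e^{-t}\big(\delta e^{2\pi t}+1-2\pi e^{\delta t}\big)>0 .
$$

Since $J(0)=\pi$ and $J(\infty)=\infty$, the sign claims and the existence and uniqueness of $t_2$ follow.

Next, $R'(t)=(1-\pi)e^{-t}(1-2\pi e^{\delta t})<0$, so $R$ decreases from $\delta$ to $0$. Inserting $0\le R\le\delta$ into $J(t_2)=(K-1)\pi$ gives the bounds on $t_2$.

Finally, $\Psi(m)>\varphi(m)$, so $t_1$ exists, is unique and exceeds $m$. We have

$$
\varphi(m+y)-\Psi(m)=\log\frac{e^{\pi y}+e^{-(1-\pi)y}}K .
$$

At $y=\log(K-1)/\delta$, the numerator equals $(K-1)e^{(1-\pi)y}+e^{-(1-\pi)y}\ge K$. This gives the upper bound on $t_1$. $\square$

Set $z=-\mathbb Eu$, $X=u+z$ and $h(y)=\sinh y-y$. Then $\mathbb EX=0$ and $\Gamma(\pm u)=\log\mathbb Ee^{\pm X}$. For a linear classifier, the sign test therefore says that $\mathbb Eh(X)\ge0$, that is,

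$$
a\,h(z)+\mathbb E'h(X)\ge0. \tag{A.2}
$$

**Lemma A.3.** *If (A.2) holds and $z>0$, then*

$$
0<h(az)-a\,h(z)\le\mathbb E'h(z+u^+)-h(z).
$$

**Proof.** The first inequality holds because $a>1$ and $h(y)=\sum_{j=3,5,\dots}y^j/j!$.

Let $w=az$, so that $\mathbb E'X=-w$. Let $\ell(y)=-h(w)+h'(w)(y+w)$ be the tangent of $h$ at $-w$. The derivative $h'$ is nonnegative, even and increasing in $|y|$. Hence $\ell$ is increasing and $h\le\ell$ on $(-\infty,w]$. Since $z\le w$, considering $u\le0$ and $u>0$ separately gives

$$
h(X)\le\ell(X)+h(z+u^+)-h(z).
$$

Take $\mathbb E'$, note that $\mathbb E'\ell(X)=-h(w)$, and apply (A.2). $\square$

### A.2 Proof of Theorem 3.1

(a) If $T(\mathbf r)=\infty$, then $u_k\le0$ for all $k$. Since $u\ne0$, we get $z>0$ and $u^+=0$, which contradicts Lemma A.3. An adversarial direction has $u\ne0$, because $\rho<\infty$ makes the maximum in (2.1) positive.

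(b) For $k\ge2$, take $p_k=(1-\pi)/(K-1)<\pi$ and $u_k=v$, where $v$ is a nonzero linear functional. The divergence is $\varphi(v(\mathbf r))$, so every maximizer has $v(\mathbf r)=\pm c\|v\|_*$.

Displaying the dependence on $\pi$, we have $\varphi_\pi(-t)=\varphi_{1-\pi}(t)$. For $\pi<1/2$ and $t>0$, Lemma A.2 then gives $\varphi_\pi(-t)>\varphi_\pi(t)$. Thus every maximizer has $v(\mathbf r)<0$ and $T=\infty$. For $\pi=1/2$, the two signs tie. $\square$

### A.3 Proof of Theorem 3.2

Let $t^*=\max\{t_1,t_2\}>m$. By Lemma A.2, the bounds (3.1) follow once we show that $\Lambda=t^*/m$. We proceed in three steps.

**[Step 1.]** We show that $\Gamma(u)\le\varphi(t^*)$ for any perturbation that keeps the label and passes the sign test.

Let $s=\mathbb E'u$, so that $\Gamma(u)=\log\mathbb Ee^u-(1-\pi)s$. Since the label is kept, $p_ke^{u_k}\le\pi$ for all $k$. If $s\ge m$, then

$$
\Gamma(u)\le\log(K\pi)-(1-\pi)m=\Psi(m)=\varphi(t_1).
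$$

Suppose that $s<m$. Some $k\ge2$ has $u_k\le s$, and for this class $p_ke^{u_k}\le(1-\pi)e^s$. Bounding each of the other $K-1$ terms by $\pi$ gives $\Gamma(u)\le\Psi(s)$. The sign test and (A.1) now yield

$$
\varphi(-s)\le\Gamma(-u)\le\Gamma(u)\le\Psi(s).
$$

By Lemma A.2, $s\ge-t_2$. Since $\Psi$ is convex,

$$
\Gamma(u)\le\Psi(s)\le\max\{\Psi(-t_2),\Psi(m)\}=\varphi(t^*).
$$

**[Step 2.]** Suppose that such a perturbation attains a fraction $\gamma$ of the maximum. If $\lambda\ge1$, then convexity, Lemma A.1 and Step 1 give

$$
\varphi(\gamma\lambda m)\le\gamma\varphi(\lambda m)\le\Gamma(u)\le\varphi(t^*).
$$

Hence $\lambda\le t^*/(\gamma m)$. This also holds if $\lambda<1$, because $t^*>m$. Taking $\gamma=1$ gives $\Lambda\le t^*/m$. Together with Step 3, general $\gamma$ gives the last assertion of the theorem.

**[Step 3.]** We construct matching examples with $c=1$. Let $\mathcal B$ be the closed unit ball, and let $\mathbf e\in\mathcal B$ have maximal Euclidean length. The functional $\alpha(\mathbf r)=\langle\mathbf e,\mathbf r\rangle/\langle\mathbf e,\mathbf e\rangle$ has dual norm 1, and on $\mathcal B$ it equals 1 only at $\mathbf e$.

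Fix $t\in(m,t^*)$. There is $s\in[-t,m)$ with $\Psi(s)>\varphi(t)$: take $s$ slightly below $m$ if $t<t_1$, and otherwise take $s=-t$, using $t<t_2$. Put $n=K-2$, and choose $\theta\in(0,1)$ so close to 1 that

$$
A:=\log\big(\pi(1+n\theta)+(1-\pi)e^s\big)-(1-\pi)s>\varphi(t).
$$

The dual sphere of radius $t$ contains $\pm t\alpha$, and it is connected because $d\ge2$. It therefore contains a functional $v$ with $v(\mathbf e)=s$. For small $\epsilon>0$, put $L=\log(\theta\pi/\epsilon)$ and define a linear classifier by

$$
p=(\pi,\,1-\pi-n\epsilon,\,\epsilon,\dots,\epsilon),\qquad u(\mathbf r)=\big(0,\,v(\mathbf r),\,L\alpha(\mathbf r),\dots,L\alpha(\mathbf r)\big).
$$

As $\epsilon\to0$, we have $\epsilon L\to0$, so $\Gamma(u(\mathbf e))\to A$.

The compact set $\mathcal C=\{\mathbf r\in\mathcal B:v(\mathbf r)\ge m\}$ does not contain $\mathbf e$, so $\max_{\mathcal C}\alpha<1$. Hence $\epsilon e^{L\alpha(\mathbf r)}\to0$ and $\Gamma(u(\mathbf r))\to\varphi(v(\mathbf r))$, both uniformly on $\mathcal C$. By Lemma A.2, $\varphi(v(\mathbf r))\le\varphi(t)<A$.

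For small $\epsilon$, every maximizer therefore lies outside $\mathcal C$. There $p_2e^{u_2}<\pi$, and $p_ke^{u_k}\le\theta\pi$ for $k\ge3$. So class 1 remains the unique most probable class. Finally, $\rho\le m_2/t$ and $m_2\to m$, which gives $\Lambda\ge t/m$. Let $t\uparrow t^*$. $\square$

### A.4 Proof of Theorem 3.3

**(a)** Let $\mathbf r$ be an adversarial direction with $T=T(\mathbf r)>c$. Then $T<\infty$ by Theorem 3.1, and $c\le\Lambda\rho$ because $\mathbf r$ keeps the label. Put $\tau=T/\|\mathbf r\|$, so that $T\le\tau\lambda\rho$. If $\tau\le2$, then $T\le2\Lambda\rho$ and we are done. Assume $\tau>2$, and define

$$
\sigma=\frac1\tau,\qquad B=\sigma\big(m+\log(K-1)+2\big),\qquad W=\frac B\delta,\qquad F(y)=e^y-1-y .
$$

**[Step 1.]** We show that $\mathbb E'u^+\le B$ and that, for all $y\ge0$,

$$
\mathbb E'h(y+u^+)\le h(y+B),\qquad \mathbb E'F(y+u^+)\le F(y+B). \tag{A.3}
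$$

The definition of $T$ gives $\tau u_k^+\le m_k$ for $k\ge2$, so $\mathbb E'e^{\tau u^+}\le(K-1)a$. By Markov's inequality, $u^+$ is stochastically dominated by $B-2\sigma+\sigma\xi$, where $\xi$ is a standard exponential variable. This proves the bound on the mean.

Since $\sigma<1/2$, the expectations of $\cosh\sigma\xi$, $\sinh\sigma\xi$ and $h(\sigma\xi)$ satisfy, respectively,

$$
\frac1{1-\sigma^2}\le\cosh2\sigma,\qquad \frac\sigma{1-\sigma^2}\le\sinh2\sigma,\qquad \frac{\sigma^3}{1-\sigma^2}\le h(2\sigma).
$$

Insert these bounds, with $b=y+B-2\sigma\ge0$ and $v=\sigma\xi$, into the identities

$$
h(b+v)=h(b)+\sinh b\,(\cosh v-1)+(\cosh b-1)\sinh v+h(v),
$$
$$
\cosh(b+v)=\cosh b\cosh v+\sinh b\sinh v .
$$

The functions $h$ and $F=h+\cosh-1$ increase on $[0,\infty)$, so (A.3) follows.

**[Step 2.]** We show that $|z|\le\frac32(1-\pi)W$. If $z\le0$, then $|z|=(1-\pi)\mathbb E'u\le(1-\pi)B$, which suffices.

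Let $z>0$. For $j\ge3$, Bernoulli's inequality and convexity give

$$
a^j-a\ \ge\ \tfrac23(a^j-1)\ \ge\ \big(1+\tfrac23(a-1)\big)^j-1 .
$$

Summing the power series of $h$, and then applying Lemma A.3 and (A.3), we obtain

$$
h\big(z+\tfrac23(a-1)z\big)-h(z)\le h(az)-a\,h(z)\le h(z+B)-h(z).
$$

Thus $\frac23(a-1)z\le B$. The claim follows from $a-1=\delta/(1-\pi)$.

Since $\sqrt{\pi(1-\pi)}\le\frac12$ and $\frac32(1-\pi)+\delta\le1$, the claim implies

$$
\sqrt a\,|z|\le W,\qquad z^++B\le W. \tag{A.4}
$$

**[Step 3.]** For $y\ge0$ and $b\ge1$, the power series give $b^2F(y)\le F(by)$ and $b^2h(y)\le h(by)$. Also $F(-y)\le y^2/2\le F(y)$. By (A.3) and (A.4),

$$
aF(z)\le F(W),\qquad \mathbb E'F(X^+)\le F(W).
$$

The sign test (A.2) controls the negative part of $X$:

$$
\mathbb E'h(X^-)\le a\,h(z)+\mathbb E'h(X^+)\le2h(W)\le h(\sqrt2\,W).
$$

The map $y\mapsto h(\sqrt y)$ is convex and increasing, so $\mathbb E'(X^-)^2\le2W^2$. Hence $\mathbb E'F(-X^-)\le W^2\le2F(W)$. Adding the three contributions gives

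$$
e^{\Gamma(u)}-1=\mathbb EF(X)\le4(1-\pi)F(W)\le(1-\pi)F(2W).
$$

On the other hand, $\lambda\ge1$, so Lemma A.1 gives

$$
e^{\Gamma(u)}-1\ge e^{\varphi(\lambda m)}-1=\pi F\big(-(1-\pi)\lambda m\big)+(1-\pi)F(\pi\lambda m)\ge(1-\pi)F(\pi\lambda m).
$$

Therefore $\lambda m\le2W/\pi\le4W$, and

$$
\frac T\rho\le\tau\lambda\le\frac{4\big(m+\log(K-1)+2\big)}{\delta m}.
$$

Let $N=\log(1+(K-2)a)\ge\log2$. Then $m+\log(K-1)\le N+\log2\le2N$ and $2\le3N$. By (3.1), $T/\rho\le20N/(\delta m)\le20\Lambda$.

**(b)** Let $c=1$, $n=K-2$ and $0<t<\lambda m$. With $\alpha$ as in Appendix A.3 and $L=\log(\pi/\epsilon)$, take

$$
p=(\pi,\,1-\pi-n\epsilon,\,\epsilon,\dots,\epsilon),\qquad u(\mathbf r)=\alpha(\mathbf r)\,(0,\,t,\,-\lambda L,\dots,-\lambda L).
$$

The margin is $\min\{m_2/t,\,1/\lambda\}=1/\lambda$, so $c=\lambda\rho$. Since $\lambda<1$, we have $\epsilon e^{\lambda L}\to0$ as $\epsilon\to0$. Thus $\Gamma(u(\mathbf r))\to\varphi(t\alpha(\mathbf r))$ uniformly on $\mathcal B$.

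Because $\varphi(t)>\varphi(-t)$, every maximizer has $\alpha(\mathbf r)>0$ for small $\epsilon$. Along such a ray only class 2 gains on class 1, so $T\ge m/t$. Hence $T/\rho\ge\lambda m/t$, which exceeds $M$ for small $t$. $\square$

### A.5 Proof of Theorem 3.5

Suppose that an adversarial direction $\mathbf r$ keeps the label, and let $N=m+\log K$. We show that $\delta\lambda m\le N+\eta$. This is clear if $\lambda<1$, so assume $\lambda\ge1$. Write

$$
u=u(\mathbf r),\qquad s=\mathbb E'u,\qquad \kappa=\Gamma(u)-\log(1-\pi).
$$

We use the bound $\varphi(t)\ge\pi t+\log(1-\pi)$, which holds for all real $t$.

First, the label is kept, so $\mathbb Ee^u\le K\pi$ and

$$
\kappa\le N-(1-\pi)s. \tag{A.5}
$$

Second, the gradient of $\Gamma$ is a difference of two probability vectors, so $|\Gamma(v)-\Gamma(v')|\le\operatorname{osc}(v-v')$. Hence $\Gamma(-u)\le\Gamma(u(-\mathbf r))+\eta\le\Gamma(u)+\eta$. By (A.1), this gives $-\pi s\le\kappa+\eta$. Multiplying (A.5) by $\pi$ and substituting yields

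$$
\delta\kappa\le\pi N+(1-\pi)\eta. \tag{A.6}
$$

Third, choose $k\ge2$ and $\mathbf r_0$ with $\|\mathbf r_0\|=\rho$ and $u_k(\mathbf r_0)\ge m_k$. The definition of $\eta$ gives $u_k(\lambda\mathbf r_0)\ge\lambda m_k-\eta$. As in Lemma A.1, the log-odds of class 1 at $\mathbf x+\lambda\mathbf r_0$ equal $m-t$ for some $t\ge\lambda m-\eta$. Therefore $\Gamma(u)\ge\varphi(t)$, and $\kappa\ge\pi(\lambda m-\eta)$.

Combining this with (A.6) gives

$$
\delta\lambda m\le N+\Big(\delta+\frac{1-\pi}\pi\Big)\eta\le N+\eta,
$$

because $(1-\pi)/\pi\le2(1-\pi)=1-\delta$. $\square$

### A.6 Proof of Theorem 4.1

**(a)** Start from the two-point law $(\pi,1-\pi)$ and shift the second logit by $v\in[-t,t]$. Let $v_t$ maximize $D_f$. Splitting either point into $K-1$ equal classes with identical shifts does not alter $D_f$.

If $v_t\le0$ for arbitrarily large $t$, split the second point. The first is then the predicted class, since $K>1/\pi$, and $v_t$ keeps the label. The margin does not depend on $t$, so $\Lambda_f(\pi,K)=\infty$. Otherwise $v_t>0$ for all large $t$, and splitting the first point gives $\Lambda_f(1-\pi,K)=\infty$.

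**(b)** Let $f_\infty=\lim_{y\to\infty}f(y)/y$. When $f_\infty<\infty$, we subtract $f_\infty(y-1)$ from $f$. This changes neither $D_f$, nor the hypotheses, nor (4.1). The resulting $f$ is nonincreasing, and $f(0+)>0$ because $f$ is not affine.

**[Step 1.]** We prove necessity. Fix $\pi>1/2$ and $t>0$. Let $c=1$, $n=K-2\ge1$ and $L=\log(\pi/(2\epsilon))$, and take

$$
p=(\pi,\,1-\pi-n\epsilon,\,\epsilon,\dots,\epsilon),\qquad u(\mathbf r)=\alpha(\mathbf r)\,(0,\,-t,\,L,\dots,L).
$$

Every $\mathbf r\in\mathcal B$ with $\alpha(\mathbf r)\ge0$ keeps the label, and $c/\rho\ge t/m_2\to t/m$ as $\epsilon\to0$. Put

$$
Z=\pi+(1-\pi)e^t,\qquad Y=\pi(1+n/2)+(1-\pi)e^{-t}.
$$

On $\{\alpha\le0\}$, the ratios $q_k/p_k$ for $k\ge3$ lie in $[2\epsilon e^{-t}/\pi,\,1/\pi]$. By convexity and $yf(y)\to0$, these classes contribute at most $o(1)$ to $D_f$, uniformly. The remaining two-point divergence is largest at $\alpha=-1$, by convexity in $q$. Thus the supremum of $D_f$ on $\{\alpha\le0\}$ is at most $P(t)+o(1)$, where

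$$
P(t)=\pi f(1/Z)+(1-\pi)f(e^t/Z).
$$

At $\alpha=1$, the divergence tends to

$$
Q(t)=\pi f(1/Y)+(1-\pi)f(e^{-t}/Y)+f_\infty\frac{n\pi}{2Y}.
$$

Hence $\Lambda_f(\pi,K)=\infty$ whenever $Q(t)>P(t)$ for arbitrarily large $t$.

If $f_\infty=\infty$, this holds for every $\pi>1/2$ and $K\ge3$. Otherwise, normalize $f$ as above, so that $P(t)\le\pi f(1/Z)$. Two cases remain.

- Suppose $f(0+)<\infty$. For large $n$ and all $t$, we have $Q(t)\ge f(2/(n\pi))>\pi f(0+)\ge P(t)$.
- Suppose $f(0+)=\infty$ but the third condition in (4.1) fails. Then $\limsup_{y\downarrow0}f(y/2)/f(y)>1$. Choose $\pi>1/2$ with $\pi/(1-\pi)$ below this limit superior, and take $n=6$. Then $Y>2$, and $y=1/Z$ satisfies $e^{-t}/Y\le y/2$. Along a sequence $t\to\infty$, we get $Q(t)\ge(1-\pi)f(y/2)>\pi f(y)\ge P(t)$.

**[Step 2.]** We prove sufficiency. Normalize $f$, and fix $K$ and $\pi>1/2$. Choose $\gamma\in(0,1)$ so small that

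$$
b:=(2K^2)^\gamma(1-\pi)^{1-\gamma}<\pi .
$$

By (4.1), there is $y_0$ such that $0<f(y/2)\le2^\gamma f(y)$ for $y\le y_0$. Iteration and monotonicity give the Potter-type bound [Bingham et al., 1987]

$$
f(vy)\le(2/v)^\gamma f(y)\qquad(0<v\le1,\ y\le y_0).
$$

Let $q$ be the probabilities at a maximizer $\mathbf r$ that keeps the label, so that $q_1\ge1/K$. Put $S=\sum_kp_k^2/q_k$ and $y=\min\{K/S,y_0\}$. Then $q_k/p_k\ge p_k/S\ge yp_k/K$. By Hölder's inequality,

$$
D_f(p,q)\le f(1/K)+(2K)^\gamma f(y)\sum_{k\ge2}p_k^{1-\gamma}\le f(1/K)+b\,f(y). \tag{A.7}
$$

If $y=y_0$, this bounds $D_f(p,q)$. Otherwise $y=K/S$. The probabilities at $-\mathbf r$ are $q'_k=p_k^2/(q_kS)$, so $q'_1/\pi\le y$. Maximality, Jensen's inequality and monotonicity give

$$
D_f(p,q)\ge D_f(p,q')\ge\pi f(y)+(1-\pi)f\Big(\frac1{1-\pi}\Big).
$$

Since $b<\pi$, comparison with (A.7) bounds $f(y)$, and hence $D_f(p,q)$. In both cases the bound depends only on $f$, $\pi$ and $K$.

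On the other hand, for $\lambda\ge1$ the perturbation of Lemma A.1 shows that

$$
D_f(p,q)\ge\pi f\big(e^{-(\lambda-1)m}/\pi\big)+(1-\pi)f\Big(\frac1{1-\pi}\Big).
$$

The right side tends to infinity with $\lambda$, because $f(0+)=\infty$. Therefore $\lambda$ is bounded, and $\Lambda_f(\pi,K)<\infty$. $\square$
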